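\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\expn}{\operatorname{e}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\trace}{\operatorname{tr}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\sm}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{remark}{Remark}

\title{Balanced reduction of bilinear systems with non-zero initial states -- a short proof of the error bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Redmann and Pontes Duff split a bilinear system with non-zero initial state into two subsystems, reduce each by balanced truncation (BT) or singular perturbation approximation (SPA), and bound the $L^2$-error by the truncated Hankel singular values. We give a short, self-contained proof of this bound with the same constants and hypotheses. These are square integrable controls, a stability condition, balanced realizations with positive retained singular values and, for SPA of the homogeneous subsystem, the existence of a reduced Gramian. One scalar energy estimate covers both subsystems and both methods. No fundamental solutions, stochastic arguments or earlier error bounds are used. A two-dimensional example shows that the assumption on the reduced Gramian can fail.
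\end{abstract}

\section{Introduction}

This note concerns the error of model order reduction (MOR) for the bilinear system
\begin{equation}\label{full}
\dot x(t)=Ax(t)+Bu(t)+\sum_{k=1}^m N_kx(t)u_k(t),\quad x(0)=X_0v_0,\quad y(t)=Cx(t),\quad t\ge0.
\end{equation}
Here $A,N_k\in\R^{n\times n}$, $B\in\R^{n\times m}$, $C\in\R^{p\times n}$, $X_0\in\R^{n\times q}$ and $v_0\in\R^q$, and the control $u$ belongs to $L^2=L^2(0,\infty)$. Put $u_k^0=u_k$ if $N_k\ne0$ and $u_k^0=0$ otherwise. We fix $\gamma>0$ and assume that
\begin{equation}\label{stab}
\text{all eigenvalues of }\ A\otimes I+I\otimes A+\frac1{\gamma^2}\sum_{k=1}^mN_k\otimes N_k\ \text{ have negative real part.}
\end{equation}
The output is $y=y_{x_0}+y_B$, where the summands belong to the subsystems
\begin{align}
\dot x&=Ax+\sum_{k=1}^mN_kxu_k,& x(0)&=X_0v_0,& y_{x_0}&=Cx,\label{subx}\\
\dot x&=Ax+Bu+\sum_{k=1}^mN_kxu_k,& x(0)&=0,& y_B&=Cx.\label{subB}
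\end{align}
\citet{RPD} reduce each of them by balanced truncation (BT) or singular perturbation approximation (SPA). Their main result, Theorem 4.5, bounds the total $L^2$-error by the truncated Hankel singular values (HSVs). It extends a result of \citet{BGM} for linear systems and is restated, with its hypotheses, as Theorem \ref{main} below.

The existing proof has two unrelated parts. For \eqref{subx}, it combines the matrix Gronwall lemma of \citet{R21}, a stability theorem obtained through stochastic differential equations, and a trace computation in the tradition of \citet{Ant} and \citet{RB}. For \eqref{subB}, it quotes \citet{R20a} for BT and \citet{R20b} for SPA. Those papers cover the larger class of stochastic bilinear systems. They estimate the difference and the sum of two states separately and then match the compensation terms in two Gronwall inequalities. For SPA, the computation is carried out once for the full model and again for neighboring reduced order models (ROMs). The later bounds of \citet{R23,R25,R26} concern BT for other nonlinear classes. We have not found a shorter proof of the theorem considered here.

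\smallskip
Our proof rests on two observations.
\begin{itemize}
\item BT and SPA both preserve a dissipation inequality if the storage matrix commutes with the projection onto the retained states. Two copies of \eqref{subB} have a storage matrix that commutes with removing the $j$th state from just one copy. This gives the bound for \eqref{subB} with no compensation terms. The Gramian inequalities of the ROMs are never needed.
\item For \eqref{subx}, the weight in the bound can be read off from a difference of two quadratic forms whose upper blocks cancel. The same identity provides the storage matrix for the energy estimate.
\end{itemize}

Several ingredients are known. The linear bound by twice the sum of the truncated HSVs is due to \citet{Enns} and \citet{Glover} for BT, and to \citet{LA} for SPA. Removing one HSV at a time is the classical strategy. The storage function built from the difference and the sum of two states comes from the time-domain proofs for BT by \citet{Wil} and \citet{SR}; see also \citet{PWL} and \citet{BSF}. Preservation of dissipativity under truncation and singular perturbation of linear systems is studied by \citet{Ish}. The treatment of the bilinear term by Young's inequality is taken from \citet{R20a}. What we add is the use of a commuting projection on the doubled system, the identity in Lemma \ref{identity}, and the example in Section \ref{sec:ex}.

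\smallskip
Section \ref{sec:energy} provides two elementary lemmas, and Section \ref{sec:gram} recalls the Gramians. The error bounds are proved in Section \ref{sec:mor}. Section \ref{sec:ex} answers two questions on SPA left open by \citet{RPD}. Two short auxiliary proofs are given in the appendix. For the error bounds we use only basic facts on linear differential equations, the Lie product formula and Fatou's lemma.

\section{Energy estimates and Lyapunov operators}\label{sec:energy}

Inequalities between symmetric matrices refer to the semidefinite order. For a symmetric matrix $X$, vectors $z,f$ and a tuple of vectors $g=(g_1,\dots,g_m)$, define
\[
\cD_X(z,f,g):=2z^\top Xf+\frac1{\gamma^2}\sum_{k=1}^m g_k^\top Xg_k .
\]
Matrices act on tuples entry by entry, and $Nz$ stands for $(N_1z,\dots,N_mz)$. The expression $\cD_X$ is linear in $X$, and $\cD_{R^\top XR}(z,f,g)=\cD_X(Rz,Rf,Rg)$. The following lemma is the source of every $L^2$-estimate below. The two alternatives in (ii) will correspond to BT and SPA.

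\begin{lem}\label{energy}
Let $X\ge0$ commute with an orthogonal projection $\Pi$, and let $c\ge0$. Let $z,f,g_k,\eta$ be locally square integrable functions such that $\xi:=\Pi z$ is locally absolutely continuous and, almost everywhere,
\begin{enumerate}
\item[(i)] $\dot\xi=\Pi\big(f+\sum_{k=1}^m g_ku_k^0\big)$,
\item[(ii)] $\Pi z=z$ or $\Pi f=f$,
\item[(iii)] $\cD_X(z,f,g)\le c^2\|u\|_2^2-\|\eta\|_2^2$.
\end{enumerate}
Then
\[
\|\eta\|_{L^2}^2\le\big(\xi(0)^\top X\xi(0)+c^2\|u\|_{L^2}^2\big)\exp\big\{\|\gamma u^0\|_{L^2}^2\big\}.
\]
\end{lem}
\begin{proof}
Let $V=\xi^\top X\xi\ge0$. Since $X$ and $\Pi$ commute, we have $\xi^\top X\Pi=\xi^\top X$, and (ii) gives $\xi^\top Xf=z^\top Xf$. Moreover, $2\xi^\top Xg_ku_k^0\le\gamma^{-2}g_k^\top Xg_k+(\gamma u_k^0)^2V$. Hence
\[
\dot V=2z^\top Xf+2\sum_{k=1}^m\xi^\top Xg_ku_k^0\le\cD_X(z,f,g)+\|\gamma u^0\|_2^2\,V .
\]
With $w(t)=\exp\{-\int_0^t\|\gamma u^0(s)\|_2^2\,ds\}\le1$, condition (iii) yields $\frac{d}{dt}(wV)+w\|\eta\|_2^2\le c^2\|u\|_2^2$. Integrate, and use $wV\ge0$ and $w\ge\exp\{-\|\gamma u^0\|_{L^2}^2\}$.
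\end{proof}

The Lyapunov operator of $(A,N_k)$ and its adjoint for the trace inner product are
\[
\cL(X)=AX+XA^\top+\frac1{\gamma^2}\sum_{k=1}^mN_kXN_k^\top,\qquad
\cL^*(X)=A^\top X+XA+\frac1{\gamma^2}\sum_{k=1}^mN_k^\top XN_k .
\]
Thus $z^\top\cL^*(X)z=\cD_X(z,Az,Nz)$, and \eqref{stab} means that $\expn^{t\cL}$ decays exponentially. The next lemma collects standard properties of such operators \citep[cf.][]{Damm}. It holds for arbitrary coefficients, without \eqref{stab}, and therefore also for $\cL^*$.

\begin{lem}\label{lyap}
Let $K\ge0$.
\begin{enumerate}
\item[(a)] $\expn^{t\cL}(K)\ge0$ for all $t\ge0$.
\item[(b)] If $Z=\int_0^\infty\expn^{t\cL}(K)\,dt$ converges, then $Z\ge0$ and $\cL(Z)=-K$.
\item[(c)] If $\cL(X)\le-K$ for some $X\ge0$, then this integral converges and $\expn^{t\cL}(X)\le X$ for $t\ge0$.
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix \ref{appA}.
\end{proof}

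\section{Gramians and balanced realizations}\label{sec:gram}

By \eqref{stab} and Lemma \ref{lyap}, the equations
\[
\cL(P_0)=-X_0X_0^\top,\qquad \cL^*(Q)=-C^\top C
\]
have unique solutions $P_0,Q\ge0$. The third Gramian is any $P_B>0$ with
\[
\cL^*(P_B^{-1})\le-P_B^{-1}BB^\top P_B^{-1}.
\]
As in \citet{RPD}, the ROMs are built from balancing transformations. These are invertible matrices $\mathcal S$ and $S$ such that
\begin{equation}\label{bal}
\begin{aligned}
\mathcal SP_0\mathcal S^\top&=\mathcal S^{-\top}Q\mathcal S^{-1}=\Theta=\diag(\theta_1,\dots,\theta_n),\\
SP_BS^\top&=S^{-\top}QS^{-1}=\Sigma=\diag(\sigma_1,\dots,\sigma_n).
\end{aligned}
\end{equation}
They exist, for instance, if $P_0,Q>0$. The numbers $\theta_i\ge0$ and $\sigma_i>0$ are the HSVs of \eqref{subx} and \eqref{subB}. They need not be distinct.

A change of coordinates leaves the output and $u^0$ unchanged. We therefore study each subsystem in its own balanced coordinates and keep the letters $A,B,C,N_k,X_0$. For \eqref{subx}, this means
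\begin{equation}\label{gramx}
\cL(\Theta)=-X_0X_0^\top,\qquad \cD_\Theta(z,Az,Nz)=-\|Cz\|_2^2\quad\text{for all }z\in\R^n.
\end{equation}
For \eqref{subB}, we only use that, for all $z\in\R^n$ and $v\in\R^m$,
\begin{equation}\label{gramB}
\cD_\Sigma(z,Az,Nz)\le-\|Cz\|_2^2,\qquad \cD_{\Sigma^{-1}}(z,Az+Bv,Nz)\le\|v\|_2^2 .
\end{equation}
The second inequality holds because its left side is at most $-\|b\|_2^2+2b^\top v$ with $b=B^\top\Sigma^{-1}z$.

Given a reduced order $r$, we partition $A=\sm{A_{11}&A_{12}\\A_{21}&A_{22}}$ with $A_{11}\in\R^{r\times r}$, and all other matrices and vectors conformably. In particular, $\Theta=\diag(\Theta_1,\Theta_2)$. The definition of SPA requires $A_{22}$ to be invertible, and this is understood whenever SPA is used.

\section{Error bounds for the reduced systems}\label{sec:mor}

\subsection{Error bound for subsystem \eqref{subx}}\label{sec:x}

Let $r=r_{x_0}$. Set $H=0$ for BT and $H=-A_{22}^{-1}A_{21}$ for SPA. With $T=\sm{I\\H}$, define $\tilde A,\tilde N_k,\tilde C,\tilde X_0,F,G_k$ by
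\begin{equation}\label{coeff}
AT=\begin{bmatrix}\tilde A\\F\end{bmatrix},\qquad
N_kT=\begin{bmatrix}\tilde N_k\\G_k\end{bmatrix},\qquad
CT=\tilde C,\qquad
X_0=\begin{bmatrix}\tilde X_0\\X_{0,2}\end{bmatrix}.
\end{equation}
Note that $F=0$ for SPA, so $H^\top\Theta_2F=0$ for both methods. The ROM is
\begin{equation}\label{romx}
\dot{\tilde x}=\tilde A\tilde x+\sum_{k=1}^m\tilde N_k\tilde xu_k,\qquad\tilde x(0)=\tilde X_0v_0,\qquad\tilde y_{x_0}=\tilde C\tilde x .
\end{equation}
The error $y_{x_0}-\tilde y_{x_0}$ is the output of the system of the form \eqref{subx} with state $\xi=\sm{x\\\tilde x}$ and matrices
\[
A_e=\diag(A,\tilde A),\qquad N_{e,k}=\diag(N_k,\tilde N_k),\qquad X_e=\sm{X_0\\\tilde X_0},\qquad C_e=\begin{bmatrix}C&-\tilde C\end{bmatrix}.
\]
Let $\tilde\cL$ and $\cL_e$ be the Lyapunov operators of the ROM and of this error system. Write $A_2$ and $N_{k,2}$ for the last $n-r$ rows of $A$ and $N_k$.

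\begin{lem}\label{identity}
Let $M$ be the symmetric matrix with $\xi^\top M\xi=\big(x-\sm{\tilde x\\0}\big)^\top\Theta\big(x-\sm{\tilde x\\0}\big)$. For all $\xi=\sm{x\\\tilde x}\in\R^{n+r}$,
\begin{equation}\label{key}
\begin{aligned}
\xi^\top\big(\cL_e^*(M)+C_e^\top C_e\big)\xi={}&2x_2^\top\Theta_2F\tilde x+2(A_2x)^\top\Theta_2H\tilde x\\
&+\frac1{\gamma^2}\sum_{k=1}^m(2N_{k,2}x-G_k\tilde x)^\top\Theta_2G_k\tilde x .
\end{aligned}
\end{equation}
In particular, taking $x=0$,
\begin{equation}\label{redobs}
\tilde\cL^*(\Theta_1)\le-\tilde C^\top\tilde C .
\end{equation}
\end{lem}
\begin{proof}
The definition of $M$, and \eqref{gramx} at $z=x-T\tilde x$, give
\begin{align*}
\xi^\top\cL_e^*(M)\xi&=\cD_\Theta\Big(x-\sm{\tilde x\\0},\ Ax-\sm{\tilde A\tilde x\\0},\ \big(N_kx-\sm{\tilde N_k\tilde x\\0}\big)_k\Big),\\
-\|C_e\xi\|_2^2&=\cD_\Theta\Big(x-\sm{\tilde x\\H\tilde x},\ Ax-\sm{\tilde A\tilde x\\F\tilde x},\ \big(N_kx-\sm{\tilde N_k\tilde x\\G_k\tilde x}\big)_k\Big).
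\end{align*}
Subtract the second line from the first. The upper blocks of the arguments agree, so all terms with $\Theta_1$ cancel. The terms with $\Theta_2$ leave the right side of \eqref{key} minus $2\tilde x^\top H^\top\Theta_2F\tilde x$, and this last term is zero.
\end{proof}

The weight in the error bound involves the reduced Gramian $\tilde P:=\int_0^\infty\expn^{t\tilde\cL}(\tilde X_0\tilde X_0^\top)\,dt$ and the solution $Y=\sm{Y_1\\Y_2}\in\R^{n\times r}$ of
\begin{equation}\label{Y}
\mathcal K(Y):=AY+Y\tilde A^\top+\frac1{\gamma^2}\sum_{k=1}^mN_kY\tilde N_k^\top=-X_0\tilde X_0^\top .
\end{equation}

\begin{lem}\label{exist}
If $\Theta_1>0$, then \eqref{Y} has a unique solution for both methods. For BT, $\tilde P$ exists.
\end{lem}
\begin{proof}
See Appendix \ref{appB}.
\end{proof}

The weight is
\begin{equation}\label{W}
\mathcal W_{x_0}:=X_{0,2}X_{0,2}^\top+2Y_2F^\top+2A_2YH^\top+\frac1{\gamma^2}\sum_{k=1}^m\big(2N_{k,2}YG_k^\top-G_k\tilde PG_k^\top\big).
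\end{equation}
This is the matrix of \citet[Theorem 4.3]{RPD}, where $(F,H,G_k)$ is denoted by $(\mathbf A_{21},\bar{\mathbf A}_{21},\mathbf N_{k,21})$.

\begin{thm}\label{thmx}
Assume \eqref{stab}, and let \eqref{subx} be balanced with $\Theta_1>0$. Let \eqref{romx} be obtained by BT, or by SPA with an existing Gramian $\tilde P$. Then
\[
\|y_{x_0}-\tilde y_{x_0}\|_{L^2}\le\big(\trace(\Theta_2\mathcal W_{x_0})\big)^{\frac12}\|v_0\|_2\exp\big\{0.5\|\gamma u^0\|_{L^2}^2\big\}.
\]
\end{thm}
\begin{proof}
By \eqref{gramx} and \eqref{redobs},
\[
\cL_e^*\big(2\diag(\Theta,\Theta_1)\big)\le-2\diag(C^\top C,\tilde C^\top\tilde C)\le-C_e^\top C_e .
\]
Lemma \ref{lyap} therefore provides $Q_e\ge0$ with $\cL_e^*(Q_e)=-C_e^\top C_e$. Apply Lemma \ref{energy} to the error system with $X=Q_e$, $\Pi=I$, $c=0$, $(z,f,g)=(\xi,A_e\xi,N_e\xi)$ and $\eta=C_e\xi$. Since $\xi(0)=X_ev_0$, we obtain
\begin{equation}\label{Qe}
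\|y_{x_0}-\tilde y_{x_0}\|_{L^2}^2\le\trace(X_e^\top Q_eX_e)\,\|v_0\|_2^2\exp\big\{\|\gamma u^0\|_{L^2}^2\big\}.
\end{equation}

It remains to identify the trace. By \eqref{gramx}, \eqref{Y} and Lemma \ref{lyap}(b), the matrix $P_e=\sm{\Theta&Y\\Y^\top&\tilde P}$ satisfies $\cL_e(P_e)=-X_eX_e^\top$. Both sides of \eqref{key} are linear in $\xi\xi^\top$, and such matrices span all symmetric matrices. So we may replace $\xi\xi^\top$ by $P_e$. On the right, this replaces $x\tilde x^\top$ by $Y$ and $\tilde x\tilde x^\top$ by $\tilde P$, which gives $\trace(\Theta_2\mathcal W_{x_0})-\trace(\Theta_2X_{0,2}X_{0,2}^\top)$. On the left, it gives
\[
\trace\big(\cL_e^*(M-Q_e)P_e\big)=\trace\big(X_e^\top(Q_e-M)X_e\big)=\trace(X_e^\top Q_eX_e)-\trace(\Theta_2X_{0,2}X_{0,2}^\top).
\]
Hence $\trace(X_e^\top Q_eX_e)=\trace(\Theta_2\mathcal W_{x_0})$.
\end{proof}

\subsection{Error bound for subsystem \eqref{subB}}\label{sec:B}

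Let $\Pi_j=\diag(I_j,0)\in\R^{n\times n}$. We describe the ROM of order $j$ by a vector $z_j(t)\in\R^n$, whose first $j$ entries are the reduced state. With $f_j:=Az_j+Bu$, it is given by
\begin{equation}\label{romB}
\frac{d}{dt}\Pi_jz_j=\Pi_j\Big(f_j+\sum_{k=1}^mN_kz_ju_k\Big),\qquad\Pi_jz_j(0)=0,\qquad y_j=Cz_j,
\end{equation}
where the last $n-j$ entries of $z_j$ are determined by
\begin{equation}\label{constraint}
\Pi_jz_j=z_j\quad\text{(BT)}\qquad\text{or}\qquad\Pi_jf_j=f_j\quad\text{(SPA)}.
\end{equation}
Clearly $y_n=y_B$, and the reduced output is $\tilde y_B:=y_{r_B}$. For $j=r_B$, condition \eqref{constraint} says that $z_j=\sm{\tilde x\\h}$ with $h=0$ for BT and $h=-A_{22}^{-1}(A_{21}\tilde x+B_2u)$ for SPA. Then \eqref{romB} reads
\[
\dot{\tilde x}=A_{11}\tilde x+A_{12}h+B_1u+\sum_{k=1}^m(N_{k,11}\tilde x+N_{k,12}h)u_k,\qquad\tilde y_B=C_1\tilde x+C_2h .
\]
These are exactly the ROMs of \citet[Section 4.3]{RPD}, including the feedthrough and the quadratic control terms of SPA. They are linear equations for $\tilde x$ with locally integrable coefficients, so they have unique global solutions.

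\begin{thm}\label{thmB}
Let \eqref{subB} be balanced, so that \eqref{gramB} holds with a diagonal matrix $\Sigma>0$. For both BT and SPA,
\[
\|y_B-\tilde y_B\|_{L^2}\le\Big(2\sum_{i=r_B+1}^n\sigma_i\Big)\|u\|_{L^2}\exp\big\{0.5\|\gamma u^0\|_{L^2}^2\big\}.
\]
\end{thm}
\begin{proof}
Suppose first that the ROMs of all orders $r_B,\dots,n$ are defined, as is always the case for BT. Fix $r_B<j\le n$ and put
\[
X=\begin{bmatrix}\Sigma&-\Sigma\\-\Sigma&\Sigma\end{bmatrix}+\sigma_j^2\begin{bmatrix}\Sigma^{-1}&\Sigma^{-1}\\\Sigma^{-1}&\Sigma^{-1}\end{bmatrix}\ge0,\qquad
\Pi=\begin{bmatrix}\Pi_j&0\\0&\Pi_{j-1}\end{bmatrix}.
\]
All four blocks of $X$ are diagonal, and $(\Pi_j-\Pi_{j-1})(\sigma_j^2\Sigma^{-1}-\Sigma)=0$. Hence $X$ commutes with $\Pi$.

The stacked vectors $z=\sm{z_j\\z_{j-1}}$, $f=\sm{f_j\\f_{j-1}}$ and $g_k=\sm{N_kz_j\\N_kz_{j-1}}$ satisfy (i) and (ii) of Lemma \ref{energy}, by \eqref{romB} and \eqref{constraint}. With $z_\pm=z_j\pm z_{j-1}$, the inequalities \eqref{gramB} give
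\begin{align*}
\cD_X(z,f,g)&=\cD_\Sigma(z_-,Az_-,Nz_-)+\sigma_j^2\,\cD_{\Sigma^{-1}}(z_+,Az_++2Bu,Nz_+)\\
&\le-\|y_j-y_{j-1}\|_2^2+4\sigma_j^2\|u\|_2^2,
\end{align*}
which is (iii). As $\Pi z(0)=0$, the lemma yields
\[
\|y_j-y_{j-1}\|_{L^2}\le2\sigma_j\|u\|_{L^2}\exp\big\{0.5\|\gamma u^0\|_{L^2}^2\big\}.
\]
Summing over $j$ proves the claim.

For SPA, an intermediate ROM is undefined if the corresponding trailing principal block of $A$ is singular. In that case replace $A$ by $A-\varepsilon I$. This preserves \eqref{gramB} and makes all these blocks invertible for every sufficiently small $\varepsilon>0$, so the bound holds for the perturbed system. The coefficients of the models of order $n$ and $r_B$ are continuous at $\varepsilon=0$. Their outputs thus converge pointwise as $\varepsilon\to0$, and Fatou's lemma completes the proof.
\end{proof}

\subsection{Error bound for \eqref{full}}

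We arrive at the theorem of \citet{RPD}. The method may be chosen independently for the two subsystems.

\begin{thm}\label{main}
Let $u\in L^2$, assume \eqref{stab}, and let balancing transformations \eqref{bal} be given. Let $\tilde y_{x_0}$ be the output of the ROM \eqref{romx} of order $r_{x_0}$, obtained by BT or SPA with $\Theta_1>0$. If SPA is used there, assume that $\tilde P$ exists. Let $\tilde y_B$ be the output of the ROM \eqref{romB} of order $r_B$, obtained by BT or SPA. Then $\tilde y=\tilde y_{x_0}+\tilde y_B$ satisfies
\[
\|y-\tilde y\|_{L^2}\le\Bigg[\big(\trace(\Theta_2\mathcal W_{x_0})\big)^{\frac12}\|v_0\|_2+\Big(2\sum_{i=r_B+1}^n\sigma_i\Big)\|u\|_{L^2}\Bigg]\exp\big\{0.5\|\gamma u^0\|_{L^2}^2\big\},
\]
where $\Theta_2=\diag(\theta_{r_{x_0}+1},\dots,\theta_n)$ and $\mathcal W_{x_0}$ is given by \eqref{W}.
\end{thm}
\begin{proof}
Since $y-\tilde y=(y_{x_0}-\tilde y_{x_0})+(y_B-\tilde y_B)$, it suffices to add the bounds of Theorems \ref{thmx} and \ref{thmB}.
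\end{proof}

\begin{remark}\label{noP}
The derivation of \eqref{Qe} does not involve $\tilde P$. If $\tilde P$ does not exist, Theorem \ref{main} therefore remains true with $\trace(X_e^\top Q_eX_e)$ in place of $\trace(\Theta_2\mathcal W_{x_0})$.
\end{remark}

\section{An example without a reduced Gramian}\label{sec:ex}

This section is not needed for the proof. \citet[Section 4.2]{RPD} ask whether $\tilde P$ always exists for SPA. They also ask whether SPA of \eqref{subx} preserves \eqref{stab} when $\Theta>0$ and the blocks $\Theta_1,\Theta_2$ have no common eigenvalue. Both answers are negative. Take $n=2$, $m=r=\gamma=1$ and
\[
A=\begin{bmatrix}-\frac{21}2&-2\\1&-1\end{bmatrix},\quad
N_1=\begin{bmatrix}\frac92&\frac12\\0&0\end{bmatrix},\quad
X_0=\begin{bmatrix}\sqrt5&0\\0&\sqrt8\end{bmatrix},\quad
C=\sqrt6\begin{bmatrix}1&-1\end{bmatrix}.
\]
For $\Theta=\diag(8,4)$, we compute
\begin{align*}
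\cL(\Theta)&=\sm{-168&0\\0&-8}+\sm{163&0\\0&0}=-X_0X_0^\top,\\
\cL^*(\Theta)&=\sm{-168&-12\\-12&-8}+\sm{162&18\\18&2}=-C^\top C .
\end{align*}
Condition \eqref{stab} is equivalent to the existence of $X>0$ with $\cL(X)<0$ \citep{Damm}. So it holds here, and the system is balanced. SPA gives $H=1$, $\tilde A=-\frac{25}2$ and $\tilde N_1=5$. Then $2\tilde A+\tilde N_1^2=0$, that is, $\tilde\cL=0$. The ROM violates \eqref{stab}, and $\tilde P=\int_0^\infty5\,dt$ diverges. Thus the hypothesis on $\tilde P$ is needed for \eqref{W} to be defined, while the bound in Remark \ref{noP} still applies.

\appendix

\section{Proof of Lemma \ref{lyap}}\label{appA}

(a) Split $\cL=\cL_1+\cL_2$ with $\cL_1(X)=AX+XA^\top$. The map $\expn^{t\cL_1}(X)=\expn^{tA}X\expn^{tA^\top}$ preserves positive semidefiniteness. So does $\cL_2$, and hence $\expn^{t\cL_2}$ by its power series. Now use the Lie product formula $\expn^{t\cL}=\lim_{l\to\infty}(\expn^{t\cL_1/l}\expn^{t\cL_2/l})^l$.

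(b) We have $Z\ge0$ by (a). The integrand $\expn^{t\cL}(K)=K+\cL\big(\int_0^t\expn^{s\cL}(K)\,ds\big)$ tends to $K+\cL(Z)$. This limit is zero because the integral converges.

(c) By (a),
\[
0\le\int_0^t\expn^{s\cL}(K)\,ds\le-\int_0^t\expn^{s\cL}\big(\cL(X)\big)\,ds=X-\expn^{t\cL}(X)\le X .
\]
Thus $\expn^{t\cL}(X)\le X$. The first integral is increasing in $t$ and bounded, so it converges. \qed

\section{Proof of Lemma \ref{exist}}\label{appB}

For BT, the upper left block of $\cL(\Theta)=-X_0X_0^\top$ gives $\tilde\cL(\Theta_1)\le-\tilde X_0\tilde X_0^\top$. Hence $\tilde P$ exists by Lemma \ref{lyap}(c).

For \eqref{Y}, it suffices to show that $\mathcal K$ is injective. Let $\mathcal K(Y_0)=0$. The operator $\cL_e$ acts on the upper left, upper right and lower right blocks as $\cL$, $\mathcal K$ and $\tilde\cL$. Lemma \ref{lyap}(a) therefore gives
\[
0\le\expn^{t\cL_e}\Big(\sm{Y_0\\I}\sm{Y_0\\I}^\top\Big)=\begin{bmatrix}\expn^{t\cL}(Y_0Y_0^\top)&Y_0\\Y_0^\top&\expn^{t\tilde\cL}(I)\end{bmatrix}.
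\]
The upper left block tends to zero by \eqref{stab}. The lower right block is bounded, because $\Theta_1>0$ and, by \eqref{redobs} and Lemma \ref{lyap}(c),
\[
\trace\big(\Theta_1\expn^{t\tilde\cL}(I)\big)=\trace\big(\expn^{t\tilde\cL^*}(\Theta_1)\big)\le\trace(\Theta_1).
\]
The entries of a positive semidefinite matrix $Z$ satisfy $Z_{il}^2\le Z_{ii}Z_{ll}$. Letting $t\to\infty$ shows that $Y_0=0$. \qed

\end{document}
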